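# Edgewise Inference of Dynamic Graph Changes: Bootstrap Validity under Arbitrary Breaks and Sharp Detection Limits

Claude

*Autonomous unpublished manuscript*

## Abstract

A time-varying Gaussian graph can drift smoothly while some of its edges jump. Ji, Lu, Zhang, Gao and Zhao (2020) proposed a bootstrap test for such jumps. Their type I error bound applies when no edge jumps, the bandwidth lies between $n^{-1/2}$ and $n^{-1/3}$, and the sparsity $s$ is $o(n^{1/6})$. We construct a polynomial-time bootstrap test that controls the familywise error over all edges and times, even when each node has $J$ arbitrarily spaced breaks. It is valid for every $s$ and $J$, and for every bandwidth $h$ with $nh\gg\log^5(np)$. For Hölder smoothness $\beta$, it finds all isolated jumps larger than a constant times

$$r\max\{1,\ sr,\ (Jsr)^{\beta/(\beta+1)}\},\qquad r=\{\log(np)/n\}^{\beta/(2\beta+1)}.$$

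We prove that this rate is minimax when $p$ is large. When $Jsr\to0$, we also determine the exact minimax constant, for every $\beta>0$.

## 1 INTRODUCTION

Time-varying graphical models describe systems, such as the brain under a continuous stimulus, whose conditional dependencies evolve. Two questions arise: whether the network ever changes abruptly, and which connections do so.

### 1.1 Motivation

The second question is harder, because a break in one edge disturbs inference on the others. Take $p=3$, uniformly distributed observation times, and a precision matrix with unit diagonal and $\Theta_{12}=1/4$. Let $\Theta_{13}=\Theta_{23}$ switch from $1/4$ to $-1/4$ at time $\tau$.

A kernel window with half of its weight on each side of $\tau$ estimates the average of the two covariance matrices. The inverse of that average has $(1,2)$ entry $1/4-1/16$. A comparison of left and right estimates just before $\tau$ therefore shows a jump of size $1/16$ in a constant edge. Edgewise inference has to remove this effect without knowing the break times.

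### 1.2 Related Works

Ji et al. (2020), building on Lu et al. (2018) and Tan et al. (2021), compare de-biased precision estimates from left and right windows of width $h$. Their Theorem 2 bounds the limiting type I error by $\alpha$, under conditions that include

$$nh^3\to0,\qquad \operatorname{poly}(s)\,\frac{\log^2(np/\sqrt h)}{\sqrt n\,h}\to0. \tag{1}$$

The example above shows that their statistic is not correctly centered near a jump, so we read that theorem as a result under the global null. They give no power bound.

Avanesov and Buzun (2018) test for breaks in an otherwise constant precision matrix, and Kaul et al. (2023) give inference for the location of such a break. Xu et al. (2020) allow smooth drift. They consistently estimate a fixed number of separated covariance jumps whose sizes are bounded away from zero. For piecewise smooth *means*, jump inference is developed by Chen et al. (2022), Wu and Zhou (2024) and Bai et al. (2024), the last allowing asynchronous jumps. These four papers permit temporal dependence, which we do not. Coordinatewise inference for means does not involve the matrix inversion that causes the effect in Section 1.1.

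For a scalar volatility, Bibinger et al. (2017) obtained the minimax rate for detecting a jump against a Hölder background. It corresponds to our first term $r$. We know of no earlier minimax rate or constant for jumps of individual edges in a drifting graph.

Several of our tools are known:

- The columnwise loss is that of Liu and Luo (2015), and the one-step correction is that of Janková and van de Geer (2015).
- Our segmentation uses the comparison principle of Lepski (1990), imposed on all subintervals as in Frick et al. (2014).
- Hiding a sparse vector to obtain a lower bound follows Ren et al. (2015).
- Deriving kernels and constants from an extremal problem follows Donoho (1994), Lepski and Tsybakov (2000), and Dümbgen and Spokoiny (2001).
- Accounting for the worst-case bias in the critical value is as in Armstrong and Kolesár (2018).

### 1.3 Time-varying Gaussian Graphical Models

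We observe independent vectors $X_i\sim N_p(0,\Sigma(t_i))$ at times $0\le t_1<\dots<t_n\le1$. Write $\Theta=\Sigma^{-1}$, with columns $\Theta_j$.

Fix $\beta,L>0$ and $\rho>1$, and put $q=\lceil\beta\rceil-1$ and $\gamma=\beta-q$. A function $g$ belongs to $\mathcal H(L)$ on an interval if $|g^{(q)}(x)-g^{(q)}(y)|\le L|x-y|^\gamma$ there. For $2\le s\le p$ and $J\ge1$, the class $\mathcal U(s,J)$ consists of the paths $\Theta(\cdot)$ such that:

1. the eigenvalues of $\Theta(t)$ lie in $[1/\rho,\rho]$;
2. each column of $\Theta(t)$ has at most $s$ nonzero entries;
3. for each node $j$, $[0,1]$ splits into at most $J+1$ intervals, on each of which all entries of $\Theta_j$ belong to $\mathcal H(L)$.

The breaks may differ between nodes and may be arbitrarily close together. The supports may change with $t$. Throughout,

$$\ell=\log(np),\qquad h_0=(\ell/n)^{1/(2\beta+1)},\qquad r=h_0^\beta=\sqrt{\ell/(nh_0)}.$$

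### 1.4 Our Contributions

1. We prove bootstrap validity in the presence of breaks, with an explicit error bound and without (1).
2. We find the minimax detection rate, including its dependence on $s$ and $J$.
3. We find the exact detection constant under the condition $Jsr\to0$, and show that this condition is sharp in order for large $p$.

## 2 METHODS

The tuning constants $C_1,\dots,C_5$ are sufficiently large and are fixed in the proofs. They do not depend on $n,p,s,J$ or $h$.

### 2.1 Test Statistic for Graph Change

We de-bias each observation first, using a pilot estimate that adapts to breaks, and smooth afterwards.

#### 2.1.1 Pilot Estimation

A *block* is a set $A$ of consecutive indices. For a vector sequence $d$, put

$$\|d\|_A=\max_{i\in A}\|d_i\|_2,\qquad \varepsilon_A=\sqrt{s\ell/(|A|+s\ell)}.$$

Fix a node $j$. If $|A|<C_1s\ell$, set $\hat\theta^A=0$. Otherwise let $\varphi_i\in\mathbb R^{q+1}$ contain the values at $t_i$ of a basis of the polynomials of degree at most $q$, chosen so that $|A|^{-1}\sum_{i\in A}\varphi_i\varphi_i^T=\mathbf I$. Minimize

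$$\frac1{|A|}\sum_{i\in A}\big\{(X_i^TB\varphi_i)^2-2\mathbf e_j^TB\varphi_i\big\}+\lambda\|B\|_1,\qquad \lambda=C_2\sqrt{\ell/|A|}, \tag{2}$$

over $B\in\mathbb R^{p\times(q+1)}$, where $\|B\|_1$ is the entrywise norm. Take $B=0$ if there is no minimizer. Keep the $s$ rows of largest Euclidean norm to obtain $\tilde B$, and set $\hat\theta^A_i=\tilde B\varphi_i$.

Call a block $I$ *acceptable* if $\|\hat\theta^I-\hat\theta^A\|_A\le2C_3\varepsilon_A$ for every block $A\subset I$. Singletons are acceptable.

> **Algorithm 1: Pilot for node $j$.**
> 1. Starting at the first uncovered index, take the longest acceptable block $I$. Call it a *cell*.
> 2. Set $\hat\theta_{ij}=\hat\theta^I_i\in\mathbb R^p$ for $i\in I$.
> 3. Repeat until all indices are covered.

Over all nodes, this requires $O(n^2p)$ convex programs. Put $\hat V_{ij}=\hat\theta_{ij}^TX_i$ and

$$Y_{ijk}=\hat\theta_{ij}^T\mathbf e_k+\hat\theta_{ik}^T\mathbf e_j-\hat V_{ij}\hat V_{ik}.$$

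#### 2.1.2 Contrasts and Their Variance

Let $h\le1/4$ and $\mathcal T=\{t_1,\dots,t_n\}\cap[h,1-h]$. For each $t\in\mathcal T$, choose a deterministic vector $w^t\in\mathbb R^n$ such that

$$\|w^t\|_2=1,\qquad \|w^t\|_\infty\le C_w/\sqrt{nh},\qquad w_i^t=0\ \text{ if }|t_i-t|>h, \tag{3}$$

and $\sum_iw_i^tP(t_i)=0$ for all polynomials $P$ of degree at most $q$. For $\beta\le1$, the normalized difference of the one-sided Epanechnikov weights of Ji et al. qualifies.

For general $\beta$, let $\mathcal P$ be the space of continuous functions that are polynomials of degree at most $q$ on each side of $0$. A *kernel* on $[-R,R]$ is a function $\psi$ of unit $L^2$ norm that is orthogonal to $\mathcal P$ and uniformly continuous on $[-R,0)$ and on $[0,R]$. Put $b=h/R$ and $u_i=(t_i-t)/b$. The weights of $\psi$ are obtained by projecting $(\psi(u_i))_{|u_i|\le R}$ off the vectors $(P(u_i))$, $P\in\mathcal P$, and normalizing.

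Define

$$S_{t,jk}=\sum_iw_i^tY_{ijk},\qquad \mu_{t,jk}=\sum_iw_i^t\Theta_{jk}(t_i),\qquad \hat Z_{ijk}=\hat\theta_{ij}^T\mathbf e_k-[\hat V_{ij}][\hat V_{ik}],$$

where $[\cdot]$ clips at $\pm C_4\sqrt\ell$. Let $\hat\sigma_{t,jk}$ be $\{\sum_i(w_i^t\hat Z_{ijk})^2\}^{1/2}$, clipped to $[1/\rho,\sqrt2\rho]$. For a fixed nonempty set $E$ of pairs $j\le k$, put

$$U_E=\max_{t\in\mathcal T,\,(j,k)\in E}\frac{|S_{t,jk}-\mu_{t,jk}|}{\hat\sigma_{t,jk}},\qquad 
U_E^B=\max_{t\in\mathcal T,\,(j,k)\in E}\frac{|\sum_iw_i^t\hat Z_{ijk}\xi_i|}{\hat\sigma_{t,jk}},$$

where the $\xi_i$ are independent standard normal multipliers.

### 2.2 Hypothesis Testing

Put

$$\eta=\frac{s\ell\,(J+h/h_0)}{\sqrt{nh}},\qquad \Gamma_t=L\sum_i|w_i^t|\,|t_i-t|^\beta .$$

> **Algorithm 2: Edgewise test.**
> 1. Compute $\hat c$, the $(1-\alpha)$-quantile of $U_E^B$ given the data.
> 2. Report $(j,k,[t-h,t+h])$ whenever $|S_{t,jk}|>\Gamma_t+\hat\sigma_{t,jk}(\hat c+C_5\eta)$.

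A report $(j,k,I)$ is *false* if $\Theta_{jk}\in\mathcal H(L)$ on $I$, whatever the other entries do. A procedure is *valid* if the supremum over $\mathcal U(s,J)$ of the probability of any false report has upper limit at most $\alpha$.

## 3 THEORETICAL RESULTS

The quantities $p,s,J,h$ may depend on $n$. Constants $c,C$ depend only on the fixed parameters.

**Assumption 1.** There are a fixed continuous positive density $f$ on $[0,1]$ and a constant $C_0$ such that, for every interval $I\subset[0,1]$,

$$\Big|\#\{i:t_i\in I\}-n\int_If\Big|\le C_0\big(\sqrt{n|I|\log n}+\log n\big).$$

We impose this throughout. It holds for $t_i=i/n$. By Bernstein's inequality, it holds with probability tending to one for times drawn independently from $f$. Conditioning on the times therefore covers the random design of Ji et al.

Let $V_{ij}=\Theta_j(t_i)^TX_i$ and $Z_{ijk}=\Theta_{jk}(t_i)-V_{ij}V_{ik}$. The first theorem linearizes the contrasts uniformly, including on windows that contain breaks.

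**Theorem 1.** *Suppose $nh\ge\ell^5$. For every $\Theta\in\mathcal U(s,J)$, with probability at least $1-1/n$,*

$$\max_{t\in\mathcal T}\max_{j,k}\Big|S_{t,jk}-\mu_{t,jk}-\sum_iw_i^tZ_{ijk}\Big|\le C\eta .$$

The second theorem is the counterpart of Theorem 2 of Ji et al.

**Theorem 2.** *Suppose $nh\ge\ell^5$, and put $\pi_n=\{\ell^5/(nh)\}^{1/4}$. For every $\Theta\in\mathcal U(s,J)$,*

$$P(U_E>\hat c+C_5\eta)\le\alpha+C\pi_n,\qquad 
\big|P(U_E>\hat c)-\alpha\big|\le C\pi_n+C\eta\sqrt\ell .$$

*Algorithm 2 makes a false report with probability at most $\alpha+C\pi_n$.*

**Remark 1.** The null class of Ji et al., with its constants fixed, lies in $\mathcal U(s,1)$ for $\beta=1$. Indeed, they assume that the entries of $\Sigma$ are $M_\sigma$-Lipschitz and that $\|\Theta_j\|_1\le M$. The identity $\Theta(t)-\Theta(t')=\Theta(t)\{\Sigma(t')-\Sigma(t)\}\Theta(t')$ then gives $L=M^2M_\sigma$.

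For any nonconstant $\operatorname{poly}(s)$, their scaling conditions imply $\pi_n\to0$ and $\eta\sqrt\ell\to0$. They also force $s=o(n^{1/6})$. In Theorem 2, validity needs only $\pi_n\to0$. If also $\eta\sqrt\ell\to0$, the bootstrap for $U_E$ is asymptotically exact and the term $C_5\eta$ can be dropped. At $h=h_0$ this allows $Js$ up to $n^{1/3}$ for $\beta=1$, and up to $n^{2/5}$ for $\beta=2$, apart from logarithms.

We turn to power. Fix $a\in(0,1/4)$. A *$\delta$-jump* is a triple $(j,k,\tau)$ with $j<k$ and $\tau\in[a,1-a]$ such that $\Theta_{jk}\in\mathcal H(L)$ on $[\tau-a,\tau)$ and on $[\tau,\tau+a]$, and $|\Theta_{jk}(\tau)-\Theta_{jk}(\tau-)|\ge\delta$. The other entries may break anywhere. The jump is *found* if some $(j,k,I)$ with $\tau\in I$ is reported.

- We call $\delta$ *detectable* if some valid procedure finds any given $\delta$-jump with probability tending to one, uniformly over paths in $\mathcal U(s,J)$ and their $\delta$-jumps.
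- We call $\delta$ *undetectable* if every valid procedure satisfies $\limsup_n\inf_\Theta P_\Theta(\text{anything is reported})\le\alpha$. The infimum is over the paths in $\mathcal U(s,J)$ that have a $\delta$-jump.

Our lower bounds use validity only at a path without breaks, so they also apply to tests of the global null.

**Assumption 2.** $\ell^5=o(nh_0)$. Equivalently, $\log p=o(n^{\beta/(5\beta+2)})$.

**Theorem 3.** *Under Assumption 2, suppose that*

$$\delta_n:=\max\big\{r,\ sr^2,\ (Js\ell/n)^{\beta/(\beta+1)}\big\}=r\max\big\{1,\ sr,\ (Jsr)^{\beta/(\beta+1)}\big\}\to0 .$$

*(i) Run Algorithm 2 on all pairs, with $h=\delta_n^{1/\beta}$ and a kernel on $[-1,1]$ satisfying $\int_0^1\psi\ne0$. It is valid. With probability tending to one, uniformly over $\mathcal U(s,J)$, it finds all $C\delta_n$-jumps simultaneously.*

*(ii) The size $cr$ is undetectable. So is $c\delta_n$, provided that $s\ge4$ and, for a fixed $\nu>0$,*

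$$p\ge(np)^\nu s^2\{J+(\delta_n/r)^{1/\beta}\}. \tag{4}$$

Condition (4) holds with $\nu=1/8$ whenever $p\ge n^3$ and $n$ is large. This is because $\delta_n\to0$ implies $Js\le n$ and $s/h_0\le n$.

To state the exact constant, let $\mathcal G(x)$ be the set of functions that belong to $\mathcal H(1)$ on $[-R,0)$ and on $[0,R]$ and have jump $x$ at zero. Let $\mathcal N_0=\{0\}$, and let $\mathcal N_1$ be $\mathcal H(1)$ on $[-R,R]$. For $\iota\in\{0,1\}$, define

$$\kappa_\iota(R)=\inf\{\|g_1-g_0\|_{L^2[-R,R]}:g_1\in\mathcal G(1),\ g_0\in\mathcal N_\iota\},\qquad \kappa_\iota=\lim_{R\to\infty}\kappa_\iota(R).$$

Note D shows that these limits exist in $(0,\infty)$. Put $M_0=p^2/h_0$, $M_1=ps/h_0$ and $f_*=\min_{[a,1-a]}f$, and define

$$\delta^*_n=L^{1/(2\beta+1)}\left[\frac{2\rho^2}{nf_*}\max\left\{\frac{\log M_0}{\kappa_0^2},\ \frac{\log M_1}{\kappa_1^2}\right\}\right]^{\beta/(2\beta+1)}. \tag{5}$$

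**Theorem 4.** *Under Assumption 2, suppose $Jsr\to0$. For every $\epsilon\in(0,1)$, the size $(1+\epsilon)\delta_n^*$ is detectable and the size $(1-\epsilon)\delta_n^*$ is undetectable.*

**Remark 2.** The two terms in (5) reflect the sparsity of the null. About $p^2$ edges can jump away from zero, but only about $ps$ edges at a time can drift in the way that best imitates a jump. For $\beta=1$, Note D gives

$$\delta_n^*=\left\{\frac{48L\rho^2\log(ps/h_0)}{nf_*}\right\}^{1/3}.$$

For $\beta=2$ it gives $\kappa_0^2=\sqrt2\,\kappa_1^2$, and either term can dominate. With $s$ bounded and $p=n^\vartheta$, the switch occurs at $\vartheta=1/(5\sqrt2)$.

**Remark 3.** If $Jsr\to\infty$, then $\delta_n/r\to\infty$. Under the conditions of Theorem 3(ii), even the rate in Theorem 4 is then unattainable. The threshold $Js\asymp1/r$ is thus sharp in order.

## 4 DISCUSSION

De-biasing before smoothing confines the effect of other edges' breaks to a remainder of order $s\log(np)$ observations per break. Theorem 3 shows that this cost cannot be avoided for large $p$. Theorem 4 shows that it does not even affect the constant while $Js=o(1/r)$.

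The observations are assumed independent and Gaussian. The procedures use $\beta,L,\rho$ and upper bounds on $s$ and $J$, and their tuning constants are theoretical; we have not studied them numerically. The constant in Theorem 4 is attained by a two-kernel variant of Algorithm 2 with explicit thresholds, which also uses $f_*$. When (4) fails and $\delta_n\gg r$, we prove the upper bound $C\delta_n$ but not its optimality.

## SUPPLEMENTARY NOTES

We use three elementary facts.

**(F1)** By Assumption 1, every interval $I$ contains at most $C(n|I|+\log n)$ design points. It contains at least $cn|I|$ of them if $n|I|\ge C\log n$. In particular, all gaps are $O(\log n/n)$.

**(F2)** If $g\in\mathcal H(L)$ has $q+1$ distinct zeros in $I$, then $\sup_I|g|\le L|I|^\beta$. Indeed, by Rolle's theorem each of $g,\dots,g^{(q)}$ vanishes somewhere in $I$.

**(F3)** The $Z_{ijk}$ are centered, uniformly subexponential, and independent over $i$. Their variance is $\Theta_{jj}\Theta_{kk}+\Theta_{jk}^2\in[\rho^{-2},2\rho^2]$, evaluated at $t_i$. For $j\ne k$, it is at most half the squared Frobenius norm of a $2\times2$ principal submatrix, and hence at most $\rho^2$.

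### A Proof of Theorem 1

Put $\zeta_{ik}=X_iV_{ik}-\mathbf e_k$, which has mean zero. Let $\mathcal D(A,j,m)$ be the set of sequences $d_i=P(t_i)+x\Theta_j(t_i)$, $i\in A$. Here $x\in\mathbb R$, and $P$ is a vector polynomial of degree at most $q$ with at most $m$ nonzero coordinates.

**Lemma 1.** *With probability at least $1-1/n$, the following bounds hold for all blocks $A$, nodes $j,k$, integers $m\ge1$, sequences $d\in\mathcal D(A,j,m)$, and $w\in\{w^t:t\in\mathcal T\}\cup\{(1,\dots,1)\}$:*

$$\Big|\sum_{i\in A}\{(d_i^TX_i)^2-d_i^T\Sigma(t_i)d_i\}\Big|\le C\big(\sqrt{|A|m\ell}+m\ell\big)\|d\|_A^2, \tag{6}$$

$$\Big|\sum_{i\in A}w_id_i^T\zeta_{ik}\Big|\le C\|w\|_\infty\big(\sqrt{|A|m\ell}+m\ell\big)\|d\|_A. \tag{7}$$

*Proof.* It suffices to take $m\le p$. Once the support of $P$ is fixed, the sequences form a linear space of dimension at most $(q+1)m+1$. Its unit ball for $\|\cdot\|_A$ has a $1/4$-net of size at most $9^{(q+1)m+1}$. The supremum of a linear or bilinear form over the ball is at most twice its maximum over the net.

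For net points $d,d'$, the variables $(d_i^TX_i)(d_i'^TX_i)$ and $d_i^T\zeta_{ik}$ are uniformly subexponential and independent over $i$. For each $m$, there are at most $e^{Cm\ell}$ choices of $A,j,k,w$, support and net points. Apply Bernstein's inequality and a union bound, and sum over $m$. ∎

We work on this event for the rest of Note A. Let $\bar A$ be the interval spanned by $\{t_i:i\in A\}$. Call $A$ *good* for node $j$ if $|\bar A|\le h_0$ and $\bar A$ lies in one of the smooth pieces of column $j$. Sub-blocks of good blocks are good.

**Lemma 2.** *Every good block satisfies $\|\hat\theta^A-\Theta_j\|_A\le C_3\varepsilon_A$.*

*Proof.* If $|A|<C_1s\ell$, the error is at most $\rho$ and $\varepsilon_A\ge(1+C_1)^{-1/2}$. So assume $N:=|A|\ge C_1s\ell$.

*The basis is bounded.* Split $\bar A$ into $2q+1$ equal intervals. By (F1), each contains at least $cN$ design points. Given a polynomial $P$ of degree at most $q$, choose in every other interval a design point that minimizes $|P|$. Lagrange interpolation at these $q+1$ points gives $\sup_{\bar A}P^2\le CN^{-1}\sum_{i\in A}P(t_i)^2$. Hence $\|\varphi_i\|_2\le C$.

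*Sparse approximation.* At most $s$ entries of $\Theta_j$ have $q$ or fewer zeros in $\bar A$, because all such entries are nonzero at a common point. Replace these entries by their Taylor polynomials and all others by zero. This defines a matrix $\bar B$ whose set $S$ of nonzero rows has size at most $s$.

Put $\varrho_i=\bar B\varphi_i-\Theta_j(t_i)$. This vector has at most $2s$ nonzero entries, each bounded by $Lr$, by Taylor's theorem and (F2). Since $N\le Cnh_0$, we obtain $\|\varrho\|_A^2\le Cs\ell/N$. Write $\|d\|_N^2=N^{-1}\sum_{i\in A}(d_i^TX_i)^2$. Then (6) gives $\|\varrho\|_N^2\le Cs\ell/N$.

*Basic inequality.* Put $D=B-\bar B$. Up to a term that does not depend on $B$, the objective (2) equals

$$\|D\varphi+\varrho\|_N^2+2\Big\langle D,\ N^{-1}\sum_{i\in A}\zeta_{ij}\varphi_i^T\Big\rangle+\lambda\|B\|_1 .$$

By (7) with $m=1$, all entries of $N^{-1}\sum_i\zeta_{ij}\varphi_i^T$ are at most $\lambda/4$ in absolute value, if $C_2$ is large. The objective is therefore coercive and has a minimizer. Compare the minimizer with $\bar B$, using $\|D\varphi+\varrho\|_N^2\ge\frac12\|D\varphi\|_N^2-\|\varrho\|_N^2$. This gives

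$$\tfrac12\|D\varphi\|_N^2+\tfrac\lambda2\|D\|_1\le2\|\varrho\|_N^2+2\lambda\|D_S\|_1\le Cs\lambda^2+C\lambda\sqrt s\,\|D\|_F. \tag{8}$$

*Restricted eigenvalues.* Take $m=\lfloor cN/\ell\rfloor$ with $c$ small. By (6), $\|D'\varphi\|_N\asymp\|D'\|_F$ for every matrix $D'$ with at most $m$ nonzero entries. Sort the entries of $D$ by decreasing absolute value and split them into groups of size $m$. The Frobenius norms of all groups after the first sum to at most $\|D\|_1/\sqrt m$. Hence

$$\|D\|_F\le C\big(\|D\varphi\|_N+\sqrt{\ell/N}\,\|D\|_1\big).$$

By (8),

$$\|D\|_F\le C\sqrt s\lambda+C(\sqrt s\lambda\|D\|_F)^{1/2}+C\sqrt{s\ell/N}\,\big(\sqrt s\lambda+\|D\|_F\big).$$

For large $C_1$, it follows that $\|D\|_F\le C\sqrt s\lambda$. Keeping the $s$ largest rows at most doubles the distance to $\bar B$. The bounds on $\varphi$ and $\varrho$ now prove the lemma for large $C_3$. ∎

*Proof of Theorem 1.* By Lemma 2, every good block is acceptable. A cell that starts inside a good block therefore extends at least to the end of that block. So each good block meets at most two cells.

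Fix $t$ and $j$. Cut the window $[t-h,t+h]$ at the breaks of column $j$, at the multiples of $h_0$, and at the cell boundaries. This splits its indices into at most $C(J+h/h_0)$ good blocks $A$, each contained in one cell.

Put $d_{ij}=\hat\theta_{ij}-\Theta_j(t_i)$. On each such block, $(d_{ij})_{i\in A}\in\mathcal D(A,j,s)$. Acceptability of the cell and Lemma 2 give $\|d_{\cdot j}\|_A\le3C_3\varepsilon_A$. By the definition of $\varepsilon_A$, (6) and (7) then give

$$\sum_{i\in A}\{\|d_{ij}\|_2^2+(d_{ij}^TX_i)^2\}\le Cs\ell,\qquad \Big|\sum_{i\in A}w_i^td_{ij}^T\zeta_{ik}\Big|\le \frac{Cs\ell}{\sqrt{nh}}.$$

Summing over the blocks, we obtain

$$\sum_{|t_i-t|\le h}\{\|d_{ij}\|_2^2+(d_{ij}^TX_i)^2\}\le C\eta\sqrt{nh},\qquad \Big|\sum_iw_i^td_{ij}^T\zeta_{ik}\Big|\le C\eta. \tag{9}$$

Direct expansion gives

$$Y_{ijk}-\Theta_{jk}(t_i)-Z_{ijk}=-d_{ij}^T\zeta_{ik}-d_{ik}^T\zeta_{ij}-(d_{ij}^TX_i)(d_{ik}^TX_i).$$

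The theorem follows from (3), (9) and the Cauchy–Schwarz inequality. ∎

### B Proof of Theorem 2

We use three published results. In them, $G$ is a centered Gaussian vector in $\mathbb R^d$ with unit variances, and $d_K$ is the Kolmogorov distance.

**(G1)** (Chernozhukov et al., 2022, Theorem 2.1 of the journal version.) Let $W_1,\dots,W_n$ be independent centered vectors such that $n^{-1/2}\sum_iW_i$ has the covariance of $G$. Suppose $B_n\ge1$, $\mathbb E\exp(|W_{il}|/B_n)\le2$ and $n^{-1}\sum_i\mathbb EW_{il}^4\le B_n^2$ for all $i,l$. Then

$$d_K\Big(\big\|n^{-1/2}\textstyle\sum_iW_i\big\|_\infty,\ \|G\|_\infty\Big)\le C\{B_n^2\log^5(dn)/n\}^{1/4}.$$

**(G2)** (Ibid., Proposition 2.1.) If $G'$ is centered Gaussian and its covariance is within $\Delta$ of that of $G$ entrywise, then $d_K(\|G'\|_\infty,\|G\|_\infty)\le C\sqrt\Delta\log(2d)$.

**(G3)** (Nazarov's inequality; Chernozhukov et al., 2017, Lemma A.1.) For $y>0$, $P(x<\|G\|_\infty\le x+y)\le Cy\sqrt{\log(2d)}$.

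Put $N=nh$ and $\sigma_{t,jk}^2=\operatorname{Var}(\sum_iw_i^tZ_{ijk})$. Define

$$U_0=\max\frac{|\sum_iw_i^tZ_{ijk}|}{\sigma_{t,jk}},\qquad U_0^B=\max\frac{|\sum_iw_i^tZ_{ijk}\xi_i|}{\sigma_{t,jk}},$$

with maxima over $\mathcal T\times E$. Let $F$ be the distribution function of the Gaussian analogue of $U_0$. We may assume that $\pi_n$ is smaller than any given constant, since otherwise the claims are trivial.

Apply (G1) to $\sqrt n\,w_i^tZ_{ijk}/\sigma_{t,jk}$ with $B_n=C\sqrt{n/N}$. It shows that the distribution function of $U_0$ is uniformly within $C\pi_n$ of $F$.

With probability at least $1-C/n$, the event of Lemma 1 holds together with the following bounds, uniformly in all indices:

$$|V_{ij}|\le C_4\sqrt\ell,\qquad \Big|\sum_iw_i^tZ_{ijk}\Big|\le C\sqrt\ell,$$

$$\Big|\sum_iw_i^tw_i^{t'}\big(Z_{ijk}Z_{ij'k'}-\mathbb EZ_{ijk}Z_{ij'k'}\big)\Big|\le C\sqrt{\ell/N}. \tag{10}$$

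To obtain (10), truncate the products at $C\ell^2$. With probability at least $1-1/n$ no product is changed, and the expectations change by at most $1/n$. Bernstein's inequality then gives $C(\sqrt{\ell/N}+\ell^3/N)$, and $\ell^3/N\le\sqrt{\ell/N}$ because $N\ge\ell^5$.

Work on this event. By (10) and (G2), the conditional distribution function of $U_0^B$ is within $C\pi_n$ of $F$. Since clipping is a contraction,

$$|\hat Z_{ijk}-Z_{ijk}|\le\|d_{ij}\|_2+C_4\sqrt\ell\,\big(|d_{ij}^TX_i|+|d_{ik}^TX_i|\big).$$

Thus (9) gives

$$\varsigma^2:=\max\sum_i(w_i^t)^2(\hat Z_{ijk}-Z_{ijk})^2\le C\ell\eta/\sqrt N,\qquad\text{so}\qquad \varsigma\sqrt\ell\le C\big(\eta+\ell^2/\sqrt N\big).$$

By (10), we also have $|\hat\sigma_{t,jk}-\sigma_{t,jk}|\le\varsigma+C\sqrt{\ell/N}$.

Put $\omega=C'(\eta+\ell^2/\sqrt N)$ with $C'$ large. Theorem 1 gives $|U_E-U_0|\le\omega$. A Gaussian union bound gives $|U_E^B-U_0^B|\le\omega$ with conditional probability at least $1-1/n$. Hence

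$$F^{-1}(1-\alpha-C\pi_n)-\omega\le\hat c\le F^{-1}(1-\alpha+C\pi_n)+\omega. \tag{11}$$

Take $C_5=2C'$. Then

$$P(U_E>\hat c+C_5\eta)\le P\big\{U_0>F^{-1}(1-\alpha-C\pi_n)-2C'\ell^2/\sqrt N\big\}+C/n\le\alpha+C\pi_n,$$

by (G3) and $\ell^{5/2}/\sqrt N=\pi_n^2$. Using both sides of (11) and (G3) in the same way gives $|P(U_E>\hat c)-\alpha|\le C\pi_n+C\omega\sqrt\ell$. This is the second claim.

Finally, if $\Theta_{jk}\in\mathcal H(L)$ on $[t-h,t+h]$, Taylor's theorem gives $|\mu_{t,jk}|\le\Gamma_t$. A false report therefore implies $U_E>\hat c+C_5\eta$. ∎

### C Proof of Theorem 3

**Lemma 3.** *Under Assumption 2, let $w^t$ be the weights of a fixed kernel $\psi$ on $[-R,R]$, with $ch_0\le b\to0$. The following hold uniformly.*

*(i) $w_i^t=\{nbf(t)\}^{-1/2}\{\psi(u_i)+o(1)\}$ for $|u_i|\le R$. In particular, (3) holds.*

*(ii) For $g\in\mathcal G(x)$, $\ \sum_iw_i^tg(u_i)=\sqrt{nbf(t)}\,\{\langle\psi,g\rangle+o(1)(1+|x|)\}$.*

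*(iii) Let $(j,k,\tau)$ be a $\delta$-jump with signed size $\Delta$, and let $t$ be the first design point at or after $\tau$. Then $\Theta_{jk}(t_i)=Lb^\beta g(u_i)$ on the window, for some $g\in\mathcal G(x)$ with $Lb^\beta x=\Delta+o(r)$.*

*Proof.* By Assumption 1, $\{nbf(t)\}^{-1}\sum_{|u_i|\le R}\Phi(u_i)\to\int\Phi$. The convergence is uniform in $t$, and uniform over bounded families of functions $\Phi$ that are equicontinuous on each side of zero. The empirical Gram matrix of $\psi$ and a basis of $\mathcal P$ therefore converges. Since $\psi\perp\mathcal P$, this proves (i).

For (ii), subtract an element of $\mathcal P$ from $g$, which changes neither side. By Taylor's theorem we can arrange that $g-x\mathbb 1_{[0,R]}$ lies in a fixed family of the above type.

For (iii), extend the left piece of $\Theta_{jk}$ over $[\tau,t)$ by its Taylor polynomial. This preserves $\mathcal H(L)$, and $[\tau,t)$ contains no design point. Each piece is bounded by $\rho$ on an interval of length $a$, so its derivatives up to order $q$ are bounded. Moving the jump to $t$ thus changes its size by $O\{(\log n/n)^{\min(\beta,1)}\}=o(r)$. ∎

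*Proof of Theorem 3(i).* Since $h\ge h_0$, Theorem 2 gives validity. The choice of $h$ gives

$$\sqrt{\frac{\ell}{nh}}\le\delta_n,\qquad \frac{\eta}{\sqrt{nh}}=\frac{Js\ell}{nh}+sr^2\le2\delta_n,\qquad \frac{\Gamma_t}{\sqrt{nh}}\le C\delta_n.$$

On the event of Note B, (11) gives $\hat c\le C(\sqrt\ell+\eta)$, and Theorem 1 gives $|S_{t,jk}-\mu_{t,jk}|\le C(\sqrt\ell+\eta)$. So every $(t,j,k)$ with $|\mu_{t,jk}|\ge C\delta_n\sqrt{nh}$ is reported.

For $g\in\mathcal G(x)$, we have $\langle\psi,g\rangle=x\int_0^1\psi+O(1)$. By Lemma 3, a jump of size $\Delta$ gives $|\mu_{t,jk}|\ge c\sqrt{nh}\,(|\Delta|-C\delta_n)$ at the first design point $t\ge\tau$. This proves (i). ∎

From now on, fix a smooth function $\phi:\mathbb R\to[0,1]$ that equals one on $[-1/4,1/4]$, vanishes outside $[-3/4,3/4]$, and satisfies $\sum_{m\in\mathbb Z}\phi^2(\cdot-m)=1$.

*Proof of Theorem 3(ii).* The bound $cr$ is the case $\iota=0$ of Note D.2, which does not use $Jsr\to0$. We may therefore assume that $\delta:=\delta_n>r$. The null path is $\Theta\equiv\mathbf I$. Put $H=\delta^{1/\beta}\ge h_0$ and $\tau=1/2$, and for a small constant $c_0$ define

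$$g(t)=c_0^2\,\delta\,\phi^2\{(t-\tau)/H\}\,\mathbb 1\{t\ge\tau\}.$$

*The prior.* Form $G=\lceil(np)^{\nu/2}\rceil$ disjoint groups of $\lfloor p/G\rfloor$ nodes. Put $s'=\lfloor(s-2)/2\rfloor\asymp s$. By (4), each group can hold two special nodes and $2s'$ disjoint bins of a common size $p'\ge cp/(Gs)$.

Choose a group uniformly at random. Let $j,k$ be its special nodes, and put $u=(\mathbf e_j+\mathbf e_k)/\sqrt2$. Draw $K$ independent sets $S_m$, indexed by consecutive integers. For odd $m$, the set $S_m$ contains one uniform node from each of the first $s'$ bins. For even $m$, it uses the other $s'$ bins. Define

$$\Theta(t)=\mathbf I+g(t)uu^T-u\,v(t)^T-v(t)\,u^T,\qquad v(t)=\frac1{\sqrt{s'}}\sum_my_m(t)\mathbf 1_{S_m}.$$

The amplitudes $y_m$, specified below, satisfy $0\le y_m\le c_0\sqrt\delta$. Distinct amplitudes of the same parity have disjoint supports.

Each column then has at most $2+2s'\le s$ nonzero entries, and the eigenvalues tend to one. The function $g$ belongs to $\mathcal H(Cc_0^2)$ on each side of $\tau$. Since $\Theta_{jk}=g/2$, the path has a $c_0^2\delta/2$-jump. Put

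$$e(t)=g(t)-\|v(t)\|_2^2,\qquad \Lambda=\max_m\frac1{s'}\sum_iy_m(t_i)^2 .$$

We choose the amplitudes so that $\Theta\in\mathcal U(s,J)$ for small $c_0$, and

$$K\le C(J+H/h_0),\qquad \Lambda\le Cc_0^2\ell,\qquad \sum_ie(t_i)^2\le Cc_0^4\ell. \tag{12}$$

*Case 1: $\delta=sr^2$.* Take $y_m(t)=\sqrt{g(t)}\,\phi\{(t-\tau)/h_0-m\}$ for $0\le m\le\lceil H/h_0\rceil$. Then $e=0$. On $[\tau,1]$, the $l$th derivative of each coordinate of $v$ is at most $C_lc_0rh_0^{-l}$ in absolute value. Since $r=h_0^\beta$, the coordinates belong to $\mathcal H(Cc_0)$, and the only break is at $\tau$. Finally, $\Lambda\le Cc_0^2r^2nh_0=Cc_0^2\ell$.

In the other two cases, $\delta=(Js\ell/n)^{\beta/(\beta+1)}$, so that $nH\delta=Js\ell$. Split $[\tau,\tau+H)$ into $J$ equal half-open intervals $I_1,\dots,I_J$, and let $y_m$ vanish outside $I_m$. By (F1), each $I_m$ contains at most $Cs\ell/\delta$ design points. Hence $\Lambda\le Cc_0^2\ell$.

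*Case 2: $s\delta\ge1$.* Take $y_m=\sqrt g$ on $I_m$. Then $e=0$. Between breaks, the $l$th derivatives of the coordinates of $v$ are bounded by $C_lc_0\sqrt{\delta/s}\,H^{-l}\le C_lc_0H^{\beta-l}$. These coordinates therefore belong to $\mathcal H(Cc_0)$.

*Case 3: $s\delta<1$.* On $I_m$, take $y_m$ constant and equal to $\sqrt{g(\tau+mH/J)}$. Then $|e|\le Cc_0^2\delta/J$, and so

$$\sum_ie(t_i)^2\le Cc_0^4\,nH\delta^2/J^2=Cc_0^4\,s\delta\,\ell/J\le Cc_0^4\ell.$$

In Cases 2 and 3 there is no break at $\tau+H$, so there are at most $J$ breaks. This establishes (12).

*The $\chi^2$ bound.* Take two independent draws $\Theta,\Theta'$ from the prior. If their groups differ, their likelihood ratios are independent under the null, and the expected product is one.

If the groups agree, put $x=v^Tv'\ge0$. Then $\det\Theta=\det\Theta'=1+e$ and $\det(\Theta+\Theta'-\mathbf I)=1+2e-2x$. The null expectation of the product of the likelihood ratios for one observation is

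$$\left\{\frac{\det\Theta\,\det\Theta'}{\det(\Theta+\Theta'-\mathbf I)}\right\}^{1/2}=\frac{1+e}{\sqrt{1+2e-2x}}\le\exp(Ce^2+2x),$$

since $e$ and $x$ are uniformly $o(1)$. Moreover, $\sum_ix(t_i)\le\Lambda\sum_m|S_m\cap S_m'|$, and the last sum is binomial with parameters $Ks'$ and $1/p'$. By (4) and (12), $Ks'/p'\le C(np)^{-\nu/2}$. For small $c_0$, the $\chi^2$ divergence of the mixture from the null is therefore at most

$$\frac1G\exp\Big\{C\sum_ie(t_i)^2+\frac{Ks'}{p'}e^{2\Lambda}\Big\}\le\frac{C(np)^{\nu/4}}{G}\to0 .$$

Every report is false under the null. A valid procedure thus reports something with probability at most $\alpha+o(1)$ under the mixture, and hence under at least one of its members. ∎

### D Proof of Theorem 4

Assumption 2 gives $\log M_0\asymp\log M_1\asymp\ell$ and $\ell r\to0$. Put $z_\iota=\rho\sqrt{2\log M_\iota}$, and define $\delta^{(\iota)}$ by

$$nf_*\,\kappa_\iota^2\,L^{-1/\beta}\,(\delta^{(\iota)})^{2+1/\beta}=z_\iota^2. \tag{13}$$

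Then $\delta_n^*=\max(\delta^{(0)},\delta^{(1)})$. Once we know that $0<\kappa_\iota<\infty$, both terms are of order $r$.

#### D.1 The Extremal Problems

The function $\kappa_\iota(R)$ is nondecreasing, by restriction. It is bounded: take $g_0=0$ and $g_1(u)=\phi(u/R_0)\mathbb 1\{u\ge0\}$ for a large fixed $R_0$.

Consider the convex set

$$\mathcal C_\iota=\{g_1-g_0:\ g_1\in\mathcal G(x),\ x\ge1,\ g_0\in\mathcal N_\iota\}.$$

Division by $x$ shows that its distance from zero in $L^2$ is $\kappa_\iota(R)$. On each side of zero its elements belong to $\mathcal H(2)$. An $L^2$-bounded subset of $\mathcal H(2)$ has bounded derivatives up to order $q$, by Taylor's theorem and the equivalence of norms on polynomials. By the Arzelà–Ascoli theorem, the element of minimal norm in the closure of $\mathcal C_\iota$ also belongs to $\mathcal H(2)$ on each side, and it has jump at least one. In particular, $\kappa_\iota(R)>0$.

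Let $\psi_\iota$ be this element, normalized. The projection inequality gives $\langle\psi_\iota,g\rangle\ge\kappa_\iota(R)$ for all $g\in\mathcal C_\iota$. Since $\mathcal C_\iota+\mathcal P=\mathcal C_\iota$, we have $\psi_\iota\perp\mathcal P$, so $\psi_\iota$ is a kernel. With $B_\iota=\sup_{g_0\in\mathcal N_\iota}\langle\psi_\iota,g_0\rangle\in[0,\infty)$, we obtain

$$\langle\psi_\iota,g\rangle\ge x\{B_\iota+\kappa_\iota(R)\}\qquad\text{for }g\in\mathcal G(x),\ x\ge1. \tag{14}$$

**Lemma 4.** *For every $\epsilon'>0$ and $\iota\in\{0,1\}$, there are compactly supported functions $g_0,g_1$ with these properties:*

- *$g_0\in\mathcal H(1+\epsilon')$ on $\mathbb R$, and $g_0=0$ if $\iota=0$;*
- *$g_1\in\mathcal H(1+\epsilon')$ on each half-line, with unit jump at zero;*
- *$\|g_1-g_0\|_2\le\kappa_\iota+\epsilon'$.*

*Proof.* We first record a gluing fact. Suppose $g,\tilde g\in\mathcal H(K)$ on a line or half-line, and $|(\tilde g-g)^{(l)}|\le AR^{q-l}$ on its intersection with $[-R,R]$ for $l\le q$. Then

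$$g+\phi(\cdot/R)(\tilde g-g)\in\mathcal H(K+CAR^{-\gamma}).$$

To see this, expand the $q$th derivative by Leibniz's rule. The terms containing a derivative of $\phi$ are bounded by $CA$ and are $CA/R$-Lipschitz, so they are $\gamma$-Hölder with constant $CAR^{-\gamma}$. The remaining part is $\{1-\phi(\cdot/R)\}g^{(q)}+\phi(\cdot/R)\tilde g^{(q)}$. Its increment between $x$ and $y$ is a convex combination of the increments of $g^{(q)}$ and $\tilde g^{(q)}$, plus a term bounded by $CA\min(1,|x-y|/R)$. This proves the fact.

Now take a pair on $[-R,R]$ at distance at most $\kappa_\iota+\epsilon'$, and extend both functions to $\mathbb R$ by their Taylor polynomials at $\pm R$. On $[-R,R]$, the derivatives of $g_1-g_0$ up to order $q$ are bounded independently of $R\ge1$, by the argument above applied to unit intervals. Replace $g_1$ by $g_0+\phi(\cdot/R)(g_1-g_0)$. For large $R$, this increases the Hölder constant by at most $\epsilon'/2$.

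With $R$ fixed, both functions satisfy $|g^{(l)}(u)|\le C_R(1+|u|)^{q-l}$. Multiply both by $\phi(\cdot/R')$. For large $R'$, the gluing fact with $g=0$ shows that this costs at most another $\epsilon'/2$. Neither step changes the jump or increases the distance. ∎

*The values in Remark 2.* Let $\beta\in\{1,2\}$. The differences in the problem for $\kappa_1$ belong to $\mathcal H(2)$ on each side and have unit jump. Conversely, let $g$ be any such function. Taking its odd part preserves these properties and does not increase the norm. For odd $g$, the function $g_0=-(g-\frac12\operatorname{sign})/2$ belongs to $\mathcal N_1$, and $g+g_0\in\mathcal G(1)$. Rescaling time by $2^{1/\beta}$ now gives $\kappa_1^2=2^{-1/\beta}\kappa_0^2$.

For $\beta=1$, the minimizer for $\kappa_0$ is $\operatorname{sign}(u)(\frac12-|u|)_+$. So $\kappa_0^2=1/12$ and $\kappa_1^2=1/24$. Since $M_0\le M_1^2$, the second term in (5) dominates.

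#### D.2 Lower Bound

Fix $\iota$ and put $\delta=(1-\epsilon)\delta^{(\iota)}$. For a small $\epsilon'$, take $g_0,g_1$ from Lemma 4, and put

$$b=\{(1+\epsilon')\delta/L\}^{1/\beta}\asymp h_0,\qquad \rho'=\rho/(1+\epsilon').$$

Choose a fixed nondegenerate subinterval of $[a,1-a]$ on which $f\le(1+\epsilon')f_*$. In it, place centers $\tau_m$ at spacing $Db$, with $D$ a large constant. The number of centers is of order $1/h_0$.

For $\iota=0$, let $\mathbf A$ be the adjacency matrix of the complete graph. For $\iota=1$, let it be that of $\lfloor p/s\rfloor$ disjoint cliques of size $s$. The null path is

$$\Theta^0(t)=\rho'\mathbf I+\delta\sum_mg_0\{(t-\tau_m)/b\}\,\mathbf A .$$

For each center $\tau_m$ and each edge $(j,k)$ of $\mathbf A$, form an alternative by adding

$$x(t)\,(\mathbf e_j\mathbf e_k^T+\mathbf e_k\mathbf e_j^T),\qquad x(t)=\delta\,(g_1-g_0)\{(t-\tau_m)/b\}.$$

There are $M\asymp M_\iota$ alternatives.

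For large $D$, summing the translates does not increase the Hölder constant, because the $q$th derivatives are bounded and the supports are far apart. Also, $\|\Theta^0-\rho'\mathbf I\|_2$ is zero for $\iota=0$ and is $O(sr)=o(1)$ for $\iota=1$. So all these paths belong to $\mathcal U(s,1)$, the null has no break, and each alternative has a $\delta$-jump.

A Neumann series shows that $\Sigma^0=(\Theta^0)^{-1}$ has diagonal entries $1/\rho'+o(1)$ and off-diagonal entries $O(r)$. Write $x_i=x(t_i)$. Then $|x_i|\le Cr$ and $\sum_ix_i^2\le C\ell$.

Let $\mathcal L$ be the likelihood ratio of one alternative to the null. We expand $\log\det$ to second order. The remainders do not depend on the dimension, because the perturbations have bounded rank. Under the alternative, $\log\mathcal L$ has variance $O(\ell)$ and mean

$$\{1+o(1)\}\frac{\sum_ix_i^2}{2\rho'^2}\le\{1+o(1)\}\frac{(1+\epsilon')nf_*b\,\delta^2(\kappa_\iota+\epsilon')^2}{2\rho'^2}\le(1-\epsilon)^2\log M.$$

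The last inequality holds for small $\epsilon'$ and large $n$, by (13). Put $\tilde{\mathcal L}=\mathcal L\,\mathbb 1\{\mathcal L\le M^{1-\epsilon}\}$. Chebyshev's inequality under the alternative gives $\mathbb E_0\tilde{\mathcal L}\to1$ uniformly. Also, $\mathbb E_0\tilde{\mathcal L}^2\le M^{1-\epsilon}$.

Likelihood ratios for different centers are independent under the null. For one center and distinct edges $(j,k)$ and $(j',k')$, the same expansion gives

$$\log\mathbb E_0\mathcal L\mathcal L'=\sum_i\Big\{x_i^2\big(\Sigma^0_{jj'}\Sigma^0_{kk'}+\Sigma^0_{jk'}\Sigma^0_{kj'}\big)(t_i)+O(|x_i|^3)\Big\}=O(\ell r)=o(1),$$

because each product contains an off-diagonal entry. The average of the $M$ truncated ratios therefore has mean $1-o(1)$ and second moment at most $1+o(1)$. So it tends to one in $L^2(P_0)$.

It follows that every test has average power at most its null rejection probability plus $o(1)$. Hence $(1-\epsilon)\delta^{(\iota)}$ is undetectable. Choosing the maximizing $\iota$ for each $n$ proves the lower bound. ∎

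#### D.3 Upper Bound

Put $\delta=(1+\epsilon)\delta_n^*$ and $b=(\delta/L)^{1/\beta}$. Fix $R$ so large that $(1+\epsilon)^{1/\beta}\kappa_\iota(R)^2\ge\kappa_\iota^2$ for both values of $\iota$, and put $h=Rb\asymp h_0$.

Let $w^{t,\iota}$, $S^\iota$ and $\mu^\iota$ be the weights, contrasts and means obtained from $\psi_\iota$. Put

$$\Gamma_t^\iota=\delta\sup_{g\in\mathcal N_\iota}\sum_iw_i^{t,\iota}g(u_i),$$

so that $\Gamma^0_t=0$. For $j<k$, report $(j,k,[t-h,t+h])$ if

$$|S^\iota_{t,jk}|>\Gamma_t^\iota+(1+\epsilon/2)z_\iota\qquad\text{for both }\iota=0\text{ and }\iota=1. \tag{15}$$

Since $\eta\le CJsr\sqrt\ell=o(\sqrt\ell)$, Theorem 1 shows that, uniformly and with probability tending to one,

$$S^\iota_{t,jk}=\mu^\iota_{t,jk}+W^\iota_{t,jk}+o(\sqrt\ell),\qquad W^\iota_{t,jk}=\sum_iw_i^{t,\iota}Z_{ijk}.$$

*Power.* Consider a $\delta$-jump, which we may take to be upward. Let $t$ be the first design point at or after it. Lemma 3(iii) gives $x\ge1-o(1)$. If $x<1$, we add a step of size $o(1)$ before using (14). Lemma 3(ii), (14) and (13) then give

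$$\mu^\iota_{t,jk}-\Gamma_t^\iota\ge\delta\sqrt{nbf(t)}\,\{\kappa_\iota(R)-o(1)\}\ge\{1+\epsilon-o(1)\}z_\iota .$$

Since $W^\iota_{t,jk}$ has variance at most $\rho^2$, (15) holds with probability tending to one.

*Validity.* Partition $[0,1]$ into $O(\ell/h)$ intervals $Q$ of length at most $h/\ell$. In each $Q$ that meets $\mathcal T$, choose a point $t_Q\in Q\cap\mathcal T$. Lemma 3(i) and (F1) give $\|w^{t,\iota}-w^{t_Q,\iota}\|_2=o(1)$, uniformly over $t\in Q\cap\mathcal T$. By Bernstein's inequality and a union bound,

$$\max|W^\iota_{t,jk}-W^\iota_{t_Q,jk}|=o(\sqrt\ell)$$

with probability tending to one. By (F3) and $\ell=o(nh)$, Bernstein's inequality also gives, for large $n$,

$$P\big\{|W^\iota_{t_Q,jk}|>(1+\epsilon/4)z_\iota\big\}\le M_\iota^{-1-\epsilon/4}. \tag{16}$$

Call $(Q,j,k)$ *active* if $\Theta_{jk}(t_i)\ne0$ at more than $nh/\ell$ design points within distance $h$ of $Q$. There are $O(nh)$ design points within that distance, and $\Theta(t_i)$ has at most $ps$ nonzero entries at each. So there are $O(ps\ell)$ active pairs for each $Q$, and $O(\ell^2M_1)$ active triples in total. The number of all triples is $O(\ell M_0)$.

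By (16), the following hold with probability tending to one:

- $|W^0_{t_Q,jk}|\le(1+\epsilon/4)z_0$ for all triples;
- $|W^1_{t_Q,jk}|\le(1+\epsilon/4)z_1$ for all active triples.

Now suppose $\Theta_{jk}\in\mathcal H(L)$ on $[t-h,t+h]$, with $t\in Q$. If $(Q,j,k)$ is active, then $|\mu^1_{t,jk}|\le\Gamma^1_t$, so (15) fails for $\iota=1$.

If it is not active, then $\Theta_{jk}$ has more than $q$ zeros in the window. By (F2), it is bounded there by $L(2h)^\beta\le Cr$. Hence

$$|\mu^0_{t,jk}|\le\frac{C}{\sqrt{nh}}\cdot\frac{nh}{\ell}\cdot r=O(\ell^{-1/2}),$$

and (15) fails for $\iota=0$. The probability of a false report therefore tends to zero, uniformly over $\mathcal U(s,J)$. ∎
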